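\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,array,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Cmcf}[2]{\mathcal{C}^{\mathrm{mcf}}_{#1,#2}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\blank}{\square}
\newcommand{\eps}{\varepsilon}
\newcommand{\der}{\Rightarrow^{*}}

\title{Exact Reconstruction of Multiple Context-Free Languages\\
without Type Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

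\begin{document}
\maketitle

\begin{abstract}
Kuriyama proved that a canonical learner reconstructs, from finitely many
positive examples, each multiple context-free language of fan-out at most \(f\)
that is tuple-substitutable relative to a given finite-monoid homomorphism.  The
proof refines the target grammar by monoid values, trims and compresses the
result, and tracks those values through soundness and completeness.

We prove the same theorem, for the same learner and the same characteristic
sample, by two short inductions that use none of these constructions.  The
completeness induction asks only that each target tuple be derived from
\emph{some} representative, whose type may differ from that of the tuple.
The monoid operation is then never needed, and the theorem holds for an
arbitrary finite coloring of tuples.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the model of Gold and Angluin \cite{Gold1967,Angluin1980}, a learner sees
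only words of the target language, so the data never refute an overgeneral
guess.  Substitutability makes one kind of generalization safe: expressions
seen in a common context may be exchanged everywhere.  Clark and Eyraud used
this assumption to learn context-free languages \cite{ClarkEyraud2007}, and
Yoshinaka carried it over to the tuples of multiple context-free grammars
(MCFGs) \cite{Yoshinaka2011}.  Kuriyama \cite{KuriyamaMCFG} assumes it only
for tuples whose components have equal images under a homomorphism
\(h:\Sigma^*\to M\) into a finite monoid.  The main theorem of that paper,
Theorem~5.5, gives every such language of fan-out at most \(f\) a finite
characteristic sample for a canonical learner, with no restriction on rule rank
or empty components.

Kuriyama's completeness proof selects a representative tuple, or \emph{anchor},
for each nonterminal and \(h\)-type.  It shows that the hypothesis derives each
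target tuple from the anchor of that tuple's type.  The types must therefore be
propagated through derivations, and a refined grammar is built for this purpose.

The idea of this paper is that \emph{any anchor of the nonterminal will do},
because the hypothesis may start from any anchor of the start symbol.  At a rule
application we take whichever anchors the children provide, apply the rule to
them, and pass to the anchor having the type of the result.  The type of the
tuple actually being derived is never consulted.

\paragraph{Main results: reconstruction from a finite coloring.}
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{A simpler proof.}
Theorem~\ref{thm:exact} contains \cite[Theorem~5.5]{KuriyamaMCFG}, including
its explicit sample (Remark~\ref{rem:same-sample}), and its bounded-rank
version.  Identification in the limit follows (Corollary~\ref{cor:limit}).
No result of \cite{KuriyamaMCFG} is used.
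\item \textbf{A weaker hypothesis.}
The proof works when \(h\) is replaced by any function from tuples to a finite
set.  Two colors already give a learnable class that is contained in the class
of no single homomorphism (Proposition~\ref{prop:strict}).
\end{enumerate}
The data-size bounds and latent-observation results of \cite{KuriyamaMCFG} are
separate theorems, which we do not treat.

\paragraph{Relation to earlier distributional learning.}
The learner and the sample are Kuriyama's, and follow the pattern of
\cite{ClarkEyraud2007,Yoshinaka2008,Yoshinaka2011}.  Soundness is the usual
substitution argument of that literature.  Our contribution is the invariant in
Proposition~\ref{prop:complete} and the resulting removal of compositionality.
Section~\ref{sec:comparison} compares the proofs.

\section{Preliminaries and the Target Class}
\label{sec:prelim}

Fix a finite alphabet \(\Sigma\) and an integer \(f\ge1\).  A \emph{tuple} is an
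element of \((\Sigma^*)^d\) for some \emph{arity} \(1\le d\le f\).  Words are
tuples of arity one.  A tuple is \emph{null} if all its components are empty.

\subsection{MCFG presentations}

A \emph{template} \(\rho\) of rank \(r\ge0\), with argument arities
\(d_1,\ldots,d_r\le f\), is a list of between \(1\) and \(f\) words over
\(\Sigma\) and the variables \(\xi_j^k\) (\(1\le j\le r\), \(1\le k\le d_j\)),
in which no variable occurs twice.  It is \emph{nondeleting} if every variable
occurs.  The tuple \(\rho(\vec u_1,\ldots,\vec u_r)\) results from replacing
each \(\xi_j^k\) by component \(k\) of \(\vec u_j\).

\begin{definition}[MCFG \cite{SekiEtAl1991}]
An \emph{\(f\)-MCFG} \(G\) has finitely many nonterminals, each with an arity
(its \emph{fan-out}) between \(1\) and \(f\), a start symbol \(S\) of arity one,
and finitely many rules \(A\to\rho(B_1,\ldots,B_r)\) with matching arities.
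The sets \(L_A\) are the smallest such that, for every rule,
\(\vec u_j\in L_{B_j}\) for all \(j\) implies
\(\rho(\vec u_1,\ldots,\vec u_r)\in L_A\).  We write \(A\der\vec u\) for
\(\vec u\in L_A\), and put \(L(G):=L_S\).
\end{definition}

Rank-zero rules are written \(A\to\vec x\), and rules with an identity template
\(A\to B\).  A grammar is \emph{\(b\)-branching} if its ranks are at most \(b\),
and \emph{nondeleting} if its templates are.  It is \emph{reduced} if every
nonterminal derives some tuple and can be reached from \(S\) by passing from
left-hand sides of rules to their children.

The following normal form is standard (see \cite{SekiEtAl1991}) and is also the
starting point of \cite{KuriyamaMCFG}.  We recall its proof.

\begin{lemma}[Nondeleting form]
\label{lem:normal}
A \(b\)-branching \(f\)-MCFG with nonempty language is equivalent to a reduced
nondeleting \(b\)-branching \(f\)-MCFG.
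\end{lemma}

\begin{proof}
Discard the nonterminals that derive nothing and the rules mentioning them.
For each \(A\) and each nonempty set \(I\) of its component indices, create a
nonterminal \(A^I\).  From a rule \(A\to\rho(B_1,\ldots,B_r)\) form a rule for
\(A^I\) by keeping the components of \(\rho\) indexed by \(I\).  Its children are
the \(B_j^{I_j}\) for which \(I_j:=\{k:\xi_j^k\text{ is kept}\}\) is nonempty,
with variables renumbered accordingly.  Induction on derivations in each
direction shows that \(A^I\) derives exactly the projections to \(I\) of tuples
in \(L_A\); to return to the old grammar, give an omitted child any tuple it
derives.  Start from \(S^{\{1\}}\) and discard unreachable nonterminals.
\end{proof}

\subsection{Sentence contexts and tuple distributions}

A \emph{context} \(E\) of arity \(d\) is a word over \(\Sigma\) and the holes
\(\blank_1,\ldots,\blank_d\) that contains each hole once, in any order.
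Filling hole \(\blank_k\) with component \(k\) of \(\vec x\), for every \(k\),
gives the word \(E[\vec x]\).  The \emph{distribution} of \(\vec x\) in a
language \(L\) is \(\D_L(\vec x):=\{E:E[\vec x]\in L\}\).

\begin{lemma}[Induced context]
\label{lem:induced}
Let \(\rho\) be nondeleting, let \(E\) be a context for its output, and fix all
arguments of \(\rho\) except the \(j\)th.  There is a context \(E'\) such that
\(E'[\vec y]=E[\rho(\vec u_1,\ldots,\vec u_{j-1},\vec y,\vec u_{j+1},\ldots,\vec u_r)]\)
for all \(\vec y\) of arity \(d_j\).
\end{lemma}

\begin{proof}
Put \((\blank_1,\ldots,\blank_{d_j})\) in place of \(\vec y\) on the right.
Each hole then occurs once.
\end{proof}

\begin{definition}[The target class]
\label{def:class}
A \emph{coloring} is any function \(c\) from tuples to a finite set.  A language
\(L\) is \emph{\((f,c)\)-tuple-substitutable} if, for tuples of equal arity,
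\[
  c(\vec x)=c(\vec y)\ \text{ and }\ \D_L(\vec x)\cap\D_L(\vec y)\ne\emptyset
  \quad\Longrightarrow\quad \D_L(\vec x)=\D_L(\vec y).
\]
We write \(\Cmcf{f}{c}\) for the class of such languages generated by
\(f\)-MCFGs.
\end{definition}

Kuriyama's class \(\Cmcf{f}{h}\) is the case
\(c(x_1,\ldots,x_d)=(h(x_1),\ldots,h(x_d))\), where \(h\) is a homomorphism into
a finite monoid.  We call this the coloring \emph{induced by \(h\)}.

\section{An Example}
\label{sec:example}

The next proposition shows that colorings give new target classes.  It is not
needed for the reconstruction proof.

\begin{proposition}[Two colors versus one homomorphism]
\label{prop:strict}
For \(\Sigma=\{a\}\) there is a computable coloring \(c\) with two colors such
that \(\Cmcf{f}{c}\not\subseteq\Cmcf{f}{h}\) for every homomorphism \(h\) into a
finite monoid.
\end{proposition}

\begin{proof}
Let \(N:=\{k!:k\ge2\}\) and \(F_n:=\{a^n,a^{2n}\}\) for \(n\in N\).  The
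intervals \([n,2n]\), \(n\in N\), are disjoint.  Define recursively
\(\gamma(t):=1-\gamma(t-n)\) if \(t\in[n,2n]\) with \(n\in N\), and
\(\gamma(t):=0\) for all other integers \(t\ge0\).  Give a tuple of total length
\(t\) the color \(\gamma(t)\).

Tuples of equal arity and total length have the same distribution in \(F_n\).
If tuples of total lengths \(s<t\) share an accepting context, then
\(t=s+n\le2n\), so their colors differ.  Thus every \(F_n\) lies in
\(\Cmcf{f}{c}\).

Given \(h:\Sigma^*\to M\), take \(n=k!\) with \(k>|M|\).  The powers of \(h(a)\)
have preperiod and period at most \(k\), so \(h(a^n)=h(a^{2n})\).  In \(F_n\),
the context \(\blank_1\) accepts both words, while \(a^n\blank_1\) accepts only
the first.  Hence \(F_n\notin\Cmcf{f}{h}\).
\end{proof}

\section{The Canonical Learner}
\label{sec:learner}

From now on \(c\) is an arbitrary fixed coloring.

\subsection{Anchors and the characteristic sample}

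Let \(G\) be a reduced nondeleting \(f\)-MCFG.  It serves to define the sample
and is unknown to the learner.

\begin{definition}[The sample]
\label{def:sample}
For each nonterminal \(A\) and each color \(p\) such that
\(L_{A,p}:=\{\vec u\in L_A:c(\vec u)=p\}\) is nonempty, choose
\begin{itemize}[leftmargin=*]
\item an \emph{anchor} \(\omega(A,p)\in L_{A,p}\), non-null if possible;
\item a context \(\chi(A,p)\) with \(\chi(A,p)[\vec u]\in L(G)\) for all
\(\vec u\in L_{A,p}\), taking \(\chi(S,p):=\blank_1\).
\end{itemize}
Let \(R_A\) be the set of anchors of \(A\), and put
\begin{align*}
  T_A&:=R_A\cup\{\rho(\vec x_1,\ldots,\vec x_r):
        A\to\rho(B_1,\ldots,B_r)\text{ is a rule},\ \vec x_j\in R_{B_j}\},\\
  \CS(G)&:=\{\chi(A,c(\vec z))[\vec z]:A\text{ is a nonterminal},\ \vec z\in T_A\}.
\end{align*}
\end{definition}

The required contexts exist, and one context can even serve all of \(L_A\).
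For \(S\) use \(\blank_1\).  From a context for the left-hand side of a rule,
Lemma~\ref{lem:induced} gives one for any child, once the other children are
fixed to tuples they derive.  Since \(G\) is reduced, this reaches every
nonterminal.  Each \(T_A\) is a finite subset of \(L_A\), so \(\CS(G)\) is a
finite subset of \(L(G)\).

\subsection{Observed tuples and hypotheses}

\begin{definition}[Canonical hypotheses]
\label{def:learner}
Let \(K\subseteq\Sigma^*\) be finite.  Call \(\vec x\) \emph{observed} if
\(\D_K(\vec x)\ne\emptyset\).  The grammar \(\widehat G(K)\) has a start symbol
\(\widehat S\), a nonterminal \([\vec x]\) of the arity of \(\vec x\) for each
observed \(\vec x\), and all rules of the following forms on these symbols:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \(\widehat S\to[w]\), where \(w\in K\);
\item \([\vec x]\to\vec x\);
\item \([\rho(\vec x_1,\ldots,\vec x_r)]\to\rho([\vec x_1],\ldots,[\vec x_r])\),
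where \(r\ge1\), \(\rho\) is nondeleting, and no \(\vec x_j\) is null;
\item \([\vec x]\to[\vec y]\), where \(c(\vec x)=c(\vec y)\) and
\(\D_K(\vec x)\cap\D_K(\vec y)\ne\emptyset\).
\end{enumerate}
For \(b\ge1\), the grammar \(\widehat G_{\le b}(K)\) keeps only the rules of rank
at most \(b\).
\end{definition}

If the words of \(K\) have length at most \(n\), then observed tuples have total
length at most \(n\).  Each argument in (iii) contributes a letter, so \(r\le n\),
and \(\rho\) has at most \(n\) terminals and \(fn\) variables.  Hence
\(\widehat G(K)\) is a finite \(f\)-MCFG, computable from \(K\) whenever \(c\) is
computable.

For the coloring induced by \(h\), these are the grammars of
\cite[Definition~4.17]{KuriyamaMCFG}.  There a rule (iii) is specified by cutting
its parent tuple into terminal gaps and child components, which amounts to
giving \(\rho\).  The rank cap \(\sum_{w\in K}\max(1,|w|)\) imposed there excludes
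no rule, by the bound just proved.

\section{Soundness and Exact Reconstruction}
\label{sec:exact}

\subsection{Soundness}

\begin{proposition}[Soundness]
\label{prop:sound}
If \(L\) is \((f,c)\)-tuple-substitutable and \(K\subseteq L\) is finite, then
\(L(\widehat G(K))\subseteq L\).
\end{proposition}

\begin{proof}
We show by induction on derivations that \([\vec x]\der\vec u\) implies
\(\D_L(\vec x)\subseteq\D_L(\vec u)\).  For a rule (ii), \(\vec u=\vec x\).
For a rule (iv), \(K\subseteq L\) and substitutability give
\(\D_L(\vec x)=\D_L(\vec y)\), and the induction hypothesis applies to
\([\vec y]\).  For a rule (iii), we have
\(\vec x=\rho(\vec x_1,\ldots,\vec x_r)\) and
\(\vec u=\rho(\vec u_1,\ldots,\vec u_r)\) with
\(\D_L(\vec x_j)\subseteq\D_L(\vec u_j)\).  Given \(E[\vec x]\in L\), change
\(\vec x_j\) to \(\vec u_j\) for \(j=1,\ldots,r\) in turn.  By
Lemma~\ref{lem:induced} each change keeps the word in \(L\), so
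\(E[\vec u]\in L\).

A word \(u\in L(\widehat G(K))\) is derived from some \([w]\) with \(w\in K\).
Then \(\blank_1\in\D_L(w)\subseteq\D_L(u)\), that is, \(u\in L\).
\end{proof}

\subsection{Completeness and exact reconstruction}

\begin{proposition}[Completeness]
\label{prop:complete}
Let \(G\) be a reduced nondeleting \(b\)-branching \(f\)-MCFG, where \(b\ge1\).
If \(K\supseteq\CS(G)\) is finite, then
\(L(G)\subseteq L(\widehat G_{\le b}(K))\).
\end{proposition}

\begin{proof}
All tuples in the sets \(T_A\), in particular all anchors, are observed.
We prove the following for every \(\vec u\in L_A\), by induction on its
derivation in \(G\):
\begin{equation}
  \text{for some }\vec x\in R_A:\quad [\vec x]\der\vec u,
  \ \text{ and }\vec u\text{ is null if }\vec x\text{ is null.}
  \tag{\(*\)}\label{eq:invariant}
\end{equation}
Let \(\vec u=\rho(\vec u_1,\ldots,\vec u_r)\) come from the rule
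\(A\to\rho(B_1,\ldots,B_r)\), where \(r\ge0\), and let \(\vec x_j\in R_{B_j}\)
satisfy \eqref{eq:invariant} for \(\vec u_j\).  Put
\[
  \vec z:=\rho(\vec x_1,\ldots,\vec x_r),\qquad
  p:=c(\vec z),\qquad
  \vec x:=\omega(A,p).
\]
Both \(\vec x\) and \(\vec z\) lie in \(T_A\) and have color \(p\).  They
therefore share the context \(\chi(A,p)\) in \(K\), and \([\vec x]\to[\vec z]\)
is a rule (iv).

Let \(J:=\{j:\vec x_j\text{ is not null}\}\).  For \(j\notin J\), both
\(\vec x_j\) and \(\vec u_j\) are null.  Erasing the variables of these arguments
from \(\rho\) leaves a nondeleting template \(\rho'\) of rank \(|J|\le b\) with
\[
  \vec z=\rho'\bigl((\vec x_j)_{j\in J}\bigr),\qquad
  \vec u=\rho'\bigl((\vec u_j)_{j\in J}\bigr).
\]
If \(J=\emptyset\), then \(\vec u=\vec z\), and rule (ii) gives
\([\vec z]\der\vec u\).  Otherwise rule (iii) for \(\rho'\), followed by the
derivations \([\vec x_j]\der\vec u_j\), gives \([\vec z]\der\vec u\).  Thus
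\([\vec x]\der\vec u\).  If \(\vec x\) is null, then so is \(\vec z\), because
anchors are non-null when possible.  In that case \(J=\emptyset\) and
\(\vec u=\vec z\) is null.  This proves \eqref{eq:invariant}.

Finally, \(R_S\subseteq K\) because \(\chi(S,p)=\blank_1\).  So
\(\widehat S\to[w]\) is a rule for every \(w\in R_S\), and \eqref{eq:invariant}
for \(A=S\) completes the proof.
\end{proof}

\begin{theorem}[Exact reconstruction]
\label{thm:exact}
Let \(c\) be any coloring and let \(L\in\Cmcf{f}{c}\).  There is a finite
\(S_L\subseteq L\) such that
\[
  L(\widehat G(K))=L
  \qquad\text{for all finite }K\text{ with }S_L\subseteq K\subseteq L.
\]
For \(L=\emptyset\) one has \(S_L=\emptyset\).  Otherwise one may take
\(S_L=\CS(G)\) for any reduced nondeleting \(f\)-MCFG \(G\) generating \(L\), with
any choices allowed by Definition~\ref{def:sample}.  If \(L\) has a
\(b\)-branching \(f\)-MCFG, \(b\ge1\), then \(S_L\) can be chosen so that also
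\(L(\widehat G_{\le b}(K))=L\) for all these \(K\).
\end{theorem}

\begin{proof}
If \(L=\emptyset\), then \(K=\emptyset\) and the hypotheses have no rules.
Otherwise Lemma~\ref{lem:normal} provides a grammar \(G\) as stated, without
increasing ranks.  For any such \(G\) and any \(b\ge1\) bounding its ranks,
Propositions~\ref{prop:complete} and~\ref{prop:sound} give
\(L\subseteq L(\widehat G_{\le b}(K))\subseteq L(\widehat G(K))\subseteq L\).
\end{proof}

\begin{remark}[Agreement with Kuriyama's sample]
\label{rem:same-sample}
The statement of \cite[Theorem~5.5]{KuriyamaMCFG} names a particular sample
\(\CS(\widetilde G_0)\), defined through a trimmed typed grammar.  It is an
instance of Definition~\ref{def:sample} for the coloring induced by \(h\).
Indeed, typed derivation trees are the derivation trees of \(G\) with each node
annotated by the color of its tuple.  As \(G\) is reduced, every derivation tree
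is a subtree of one rooted at \(S\).  Hence the typed symbol \(A_p\) survives
trimming exactly when \(L_{A,p}\ne\emptyset\), it then generates \(L_{A,p}\), and
a typed rule survives exactly when its children do.  The anchors and contexts
chosen there thus meet our requirements.  The children removed there as
``silent'' have null anchors, and removing them has the same effect as
substituting those anchors.  So the words listed in
\cite[Definition~4.9]{KuriyamaMCFG} are exactly those of \(\CS(G)\).
\end{remark}

A \emph{text} for \(L\) is an infinite sequence that lists exactly the words of
\(L\), with repetitions and pauses allowed.  The second learner below uses the
familiar conservative update of \cite{ClarkEyraud2007}.

\begin{corollary}[Identification in the limit]
\label{cor:limit}
Let \(c\) be computable.  On every text for any \(L\in\Cmcf{f}{c}\), the learner
that outputs \(\widehat G(K)\) for the set \(K\) of words seen so far eventually
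outputs only grammars for \(L\).  There is also a computable learner that, on
every such text, converges to a single grammar for \(L\).
\end{corollary}

\begin{proof}
Eventually \(S_L\subseteq K\), which gives the first claim.  For the second,
begin with \(\widehat G(\emptyset)\) and switch to \(\widehat G(K)\) only when the
current grammar fails to generate the newest word.  This is effective because
membership for MCFGs is decidable \cite{SekiEtAl1991}.  A switch made after
\(S_L\) has appeared yields \(L\) and is the last one, so there is a final grammar
\(\widehat G(K_0)\).  It generates \(K_0\), by rules (i) and (ii), and every later
word of the text.  By Proposition~\ref{prop:sound} its language is exactly \(L\).
\end{proof}

\section{Comparison with Distributional Learning}
\label{sec:comparison}

\subsection{Relation to Kuriyama's proof}

Both proofs use the nondeleting form, induced contexts, and the preference for
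non-null anchors.  Both simulate a target rule by a rule (iv) followed by a rule
(ii) or (iii).  The differences are listed below, with the numbering of
\cite{KuriyamaMCFG}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{0.96\textwidth}{>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\hline
Kuriyama's proof & Present proof\\
\hline
Evaluation of templates in \(M\), refined and trimmed grammar, lifting of
derivations (4.1--4.3) & Not needed\\
Silent states, mixed states, compressed grammar and its equivalence proof
(4.5--4.8) & Null arguments are erased within one induction step\\
Soundness maintains equal types and equal distributions, and invokes
substitutability at compositions (5.2--5.3) & Soundness maintains one inclusion,
and invokes substitutability only at rule (iv)\\
A tuple is derived from the anchor of its own type (5.4) & A tuple is derived
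from some anchor\\
\hline
\end{tabularx}
\end{center}

The last row is what makes the first possible.  The present argument is not the
typed induction in other notation: for general colorings the invariant of that
induction is false.

\begin{example}[The anchor of the same color can fail]
Let \(f=1\), and let \(G\) be the context-free grammar \(S\to0\mid1\mid SS\).
Use the three color classes \(\{\eps\}\), \(\{1,111\}\), and all remaining words.
Then \(L(G)=\{0,1\}^+\) lies in \(\Cmcf{1}{c}\), since all nonempty words have the
same distribution.  With anchors \(0\) and \(1\), the sample is
\(K=\{0,1,00,01,10,11\}\).  No other observed word has the color of \(1\), so
\([1]\) derives only \(1\).  In particular, \(111\) is not derived from the anchor
of its color.  Our induction derives it from the other anchor:
\[
  [0]\Rightarrow[01]\Rightarrow[0][1]\Rightarrow[11][1]\der111.
\]
\end{example}

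\subsection{Relation to other substitutability theorems}

Clark and Eyraud \cite{ClarkEyraud2007} and Yoshinaka \cite{Yoshinaka2011} treat
substitutability without a finite guard.  One representative per nonterminal
then suffices, so the choice of anchor does not arise.  Yoshinaka's
\(k,l\)-substitutability \cite{Yoshinaka2008} guards substitution by a prefix and
a suffix of fixed lengths.  Kuriyama's context-free theorem \cite{KuriyamaCFG}
allows any finite-semigroup morphism and is proved by refining the target
grammar.  As noted there, that case also follows from Yoshinaka's many-sorted
framework \cite{Yoshinaka2015}, with the fibers of the morphism as sorts.  This
route again passes through a typed target grammar, and so needs the type of a
composite to be determined by the types of its parts.

The later paper \cite{KuriyamaTradeoffs} studies sample costs for related
learners and does not reprove the reconstruction theorem.  Its Theorem~4.2 shows,
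for a restricted kind of template, that composition respects distributions
independently of \(h\).  The child-by-child replacement used there is the one in
Proposition~\ref{prop:sound}.  We are not aware of an earlier version of
Theorem~\ref{thm:exact} for non-compositional guards.

\section{Conclusion}

Exact reconstruction rests on two independent facts.  Substitutability makes the
hypothesis sound, whatever the number of colors.  Finiteness of the coloring
makes the hypothesis complete on a finite sample, whether or not the target is
substitutable.  Neither fact requires the colors to form a monoid.

\end{document}
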